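# Semiconvexity of the free boundary and sharp size of the singular set for autonomous nondegenerate Hamilton–Jacobi–Bellman obstacle problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the recursive optimal control problem whose cost is given by a reflected backward stochastic differential equation, and describe the boundary of the region where the value function meets the obstacle. The data are Lipschitz and independent of time, and the terminal reward is the obstacle. We work on an open subset of $\mathbb R^n$ where the diffusion is nondegenerate, the coefficients are $C^2$, and the obstacle is a $C^4$ strict supersolution. The Hamiltonian need not be differentiable, and the generator need not be convex. We prove that the whole free boundary is a graph $t=\beta(x)$ with $\beta$ locally semiconvex, and that its singular points correspond exactly to the critical points of $\beta$. We deduce that the singular set has locally finite parabolic Hausdorff measure of dimension $n-1$, and this dimension is sharp. If $n\le3$, the stopping boundary is a $C^1$ hypersurface at almost every time.

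**Keywords:** Reflected backward stochastic differential equation, Recursive optimal control, Hamilton–Jacobi–Bellman equation, Free boundary, Singular set.

**AMS subject classification:** 93E20, 60G40, 35R35, 35K55

## 1. Introduction.

Peng [21] proved the dynamic programming principle for control problems whose cost solves a backward stochastic differential equation (BSDE). El Karoui, Kapoudjian, Pardoux, Peng and Quenez [12] introduced reflected BSDEs and related them to optimal stopping. Wu and Yu [25] combined the two theories. They showed that the value function $u$ of a controlled reflected BSDE is the unique viscosity solution of an obstacle problem for a Hamilton–Jacobi–Bellman (HJB) equation. The regularity of such value functions was then studied by Buckdahn, Huang and Li [4].

As noted in [25], the controller in this problem chooses both a control and a stopping time. So one also wants to know the shape of the stopping region, where $u$ equals the obstacle $h$. Its boundary is called the free boundary. It has singular points, for instance when a piece of the stopping region appears or two pieces merge.

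Without control, much is known. Caffarelli [5] divided the free boundary into regular and singular points, and showed in [6] that in the Stefan problem it is a Lipschitz graph over space. Probabilistic Lipschitz estimates are given in [11]. For the heat operator, the structure of the singular set was found by Blanchet [3] and by Lindgren and Monneau [19]. Figalli, Ros-Oton and Serra [13] proved that in the Stefan problem its parabolic Hausdorff dimension is at most $n-1$. Martínez and Ros-Oton [20] treated variable right-hand sides. These results on the singular set use monotonicity formulas, which are not available for HJB equations.

For convex nonlinear operators, regular points were studied in [18], [14] and [15]. Savin and Yu [22] described the singular set in the elliptic case. Their method needs a differentiable operator, whereas a maximum over controls usually has corners. Audrito and Kukuljan [1] studied time-increasing solutions of the parabolic problem with a smooth convex operator. For operators independent of $x$, they covered the singular set by a Lipschitz manifold of dimension $n-1$, and showed that almost every time slice has dimension at most $n-2$. Such a manifold can have parabolic dimension $n$. They left open the sharp parabolic dimension, as well as uniqueness of blow-ups, better covering manifolds and generic regularity.

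In this paper we obtain the sharp dimension for HJB equations. We assume that the data are autonomous and that the terminal reward is $h$. On the part of the state space under study, we assume nondegenerate diffusion, $C^2$ coefficients, and a $C^4$ obstacle which is a strict supersolution. We prove that the free boundary is a graph $t=\beta(x)$ and that **$\beta$ is locally semiconvex, also across the singular points**. We have not seen this statement before, even for the heat operator.

The singular points turn out to be the critical points of $\beta$. Hence two nearby singular points satisfy
$$|t-t'|\le C|x-x'|^2 .$$
Their spatial projections lie locally on a $C^1$ hypersurface, so the singular set has locally finite parabolic Hausdorff measure of dimension $n-1$. At almost every time there is no singular point if $n\le3$, and the singular set is $\mathcal H^{n-3}$-null if $n>3$. The proofs are local and also cover the setting of [1, Theorem 1.2]. For the heat operator and certain special equations, finer results on singular times are available [13], [26]. We do not recover those.

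The main step is the inequality $w_{\zeta\zeta}\ge-N|\zeta|^2w_t$ in every *space-time* direction $\zeta$, where $w(t,x)=u(T-t,x)-h(x)$. Several ingredients of its proof come from earlier work. The first-order analogue $|Dw|\le Nw_t$ and the barrier behind it go back to Caffarelli; see [6], [7] and [1]. One-sided bounds on second derivatives, including the second time derivative, are used together with $w_t$ in [13] for the heat operator. Treating the direction of differentiation as an extra variable is a device of Krylov [17]. Our approximation is a smoothed form of the penalization in [12] and [25].

Section 2 collects the parabolic estimates that we quote. In Section 3 we formulate the problem and prove semiconvexity. Section 4 treats the singular set. Two technical proofs are placed in the Appendix.

## 2. Preliminary results on uniformly parabolic equations

We write $Q_r(t,x)=(t-r^2,t+r^2)\times B_r(x)$ and $Q_r=Q_r(0,0)$. The spatial gradient is $D$, and $\nabla=(\partial_t,D)$. Subscripts denote derivatives, including those in a direction $\zeta=(\zeta_0,\xi)\in\mathbb R\times\mathbb R^n$. For matrices, $A:B=\operatorname{Tr}(AB)$. Parabolic Hausdorff measure refers to the distance $|x-x'|+|t-t'|^{1/2}$, while $\mathcal H^s$ is Euclidean Hausdorff measure.

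Fix $\lambda\in(0,1]$ and $\Lambda\ge0$. Let $\mathcal M^+(M)$ be the maximum of $A:M$ over $\lambda I\le A\le\lambda^{-1}I$. For $\delta\geq0$, a continuous function $\phi$ is a *$\delta$-subsolution* if
$$\phi_t-\mathcal M^+(D^2\phi)-\Lambda|D\phi|\le\delta$$
in the viscosity sense. It is a *$\delta$-supersolution* if $-\phi$ is a $\delta$-subsolution, and a *$\delta$-solution* if it is both. When $\phi_t$ and $D^2\phi$ are bounded, it suffices to check the inequality almost everywhere [9]. A zero-order term $C\phi$ can be removed by an exponential factor in $t$.

Below, $Q'\Subset Q$ are bounded open cylinders. The first proposition is the Krylov–Safonov theory; see [23], [9], [16].

**Proposition 2.1** *(i) For every $\varepsilon>0$, a $\delta$-subsolution in $Q$ satisfies*
$$\sup_{Q'}\phi\le C\big(\|\phi^+\|_{L^\varepsilon(Q)}+\delta\big).$$

*(ii) Let $r\le1$ and $Q_r^*=(-r^2/2,-r^2/4)\times B_{r/2}$. For some $\varepsilon_0>0$, every nonnegative $\delta$-supersolution in $Q_r$ satisfies*
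$$\Big(\frac1{|Q_r^*|}\int_{Q_r^*}\phi^{\varepsilon_0}\Big)^{1/\varepsilon_0}\le C\Big(\inf_{Q_{r/4}}\phi+\delta r^2\Big).$$

*(iii) For nonnegative $\delta$-solutions, the left side in (ii) can be replaced by $\sup_{Q_r^*}\phi$. Bounded $\delta$-solutions satisfy interior Hölder estimates.*

**Proposition 2.2** *Let $\Lambda=0$. For some $\varepsilon>0$, every smooth $\delta$-supersolution in $Q$ satisfies*
$$\big\|\,|D\phi|+(\phi_t)^++|(D^2\phi)^-|\,\big\|_{L^\varepsilon(Q')}\le C\big(\sup_Q|\phi|+\delta\big).$$

This is the parabolic $W^{2,\varepsilon}$ estimate [23], [10]. It bounds in $L^\varepsilon$ the least $A=A(t,x)\geq0$ such that
$$\phi(s,y)\ge\phi(t,x)+D\phi(t,x)\cdot(y-x)-A(|y-x|^2+t-s)$$
on a backward cylinder of fixed size. Each of the three quantities in the proposition is at most $C(A+\sup|\phi|)$.

The last proposition contains the Evans–Krylov theorem and its perturbations; see [17], [23], [9].

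**Proposition 2.3** *Let $G(x,y,p,M)$ be uniformly elliptic, convex in $M$ and Lipschitz in $(y,p)$, with*
$$|G(x,y,p,M)-G(x',y,p,M)|\le C|x-x'|(1+|p|+|M|).$$

*(i) The equation $\phi_t=G(x,\phi,D\phi,D^2\phi)$ in $Q_r$ has a viscosity solution in $C(\overline Q_r)$ for any continuous data on the parabolic boundary. Viscosity solutions are $C^{1,2}$ in the interior, and are smooth if $G$ is smooth.*

*(ii) For smooth $\phi$, a bound on $|\phi|+|\phi_t-G(x,\phi,D\phi,D^2\phi)|$ in $Q$ gives a bound on a Hölder norm of $D\phi$ in $Q'$.*

*(iii) If $G=G(M)$ and $G(0)=0$, a solution in $(-1,0]\times B_1$ has parabolic $C^{2+\alpha}$ norm at most $C\sup|\phi|$ on $(-1/4,0]\times B_{1/2}$. Here $\alpha>0$ and $C$ depend only on $n$ and the ellipticity.*

## 3. Formulation of the problem and semiconvexity of the free boundary

Let $W$ be a Brownian motion and $U$ a compact subset of a Euclidean space. For a predictable $U$-valued control $v(\cdot)$, consider
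$$dX_s=b(X_s,v_s)ds+\sigma(X_s,v_s)dW_s,\qquad X_t=x\in\mathbb R^n,\tag{3.1}$$
and the reflected BSDE
$$Y_s=h(X_T)+\int_s^Tg(X_r,Y_r,Z_r,v_r)dr+K_T-K_s-\int_s^TZ_rdW_r.\tag{3.2}$$
Here $Y_s\ge h(X_s)$, the process $K$ is continuous and increasing, and $\int_t^T(Y_s-h(X_s))dK_s=0$. The value function is $u(t,x)=\operatorname{ess\,sup}_{v(\cdot)}Y_t$.

Put $a=\frac12\sigma\sigma^T$, and let $\mathcal O\subset\mathbb R^n$ be open. We assume:

**(H3.1)** $b,\sigma,g,h$ do not depend on time and are Lipschitz in all their arguments.

**(H3.2)** $h\in C^4(\mathcal O)$. For $x\in\mathcal O$, the matrix $a(x,v)$ is positive definite, and $b,\sigma,g$ have derivatives up to order two in $(x,y,z)$ which are continuous in $(x,y,z,v)$.

**(H3.3)** $\max_{v\in U}\{a:D^2h+b\cdot Dh+g(x,h,Dh\,\sigma,v)\}<0$ on $\mathcal O$.

Where the maximum in (H3.3) is positive, $u>h$ before time $T$. So this assumption only discards the states where the maximum vanishes.

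For example, let $U$ be a compact set of invertible matrices with rows $v_i$, and let $r>0$. Take $\sigma=v$, $b_i=r-|v_i|^2/2$, $g=-ry$ and $h=(1-\sum_ie^{x_i})^+$. This is an American basket put under uncertain volatility. The assumptions hold on $\mathcal O=\{h>0\}$, where the maximum in (H3.3) equals $-r$.

By [25, Theorems 3.11 and 4.6], $u$ satisfies the dynamic programming principle and is a continuous viscosity solution of the HJB obstacle problem. We reverse time and put
$$w(t,x)=u(T-t,x)-h(x).$$
On $(0,T)\times\mathcal O$ the equation becomes
$$\min\big(w,\;w_t-F(x,w,Dw,D^2w)\big)=0,\tag{3.3}$$
where
$$F(x,y,p,M)=\max_{v\in U}\{a(x,v):M+f(x,y,p,v)\},$$
$$f=a:D^2h+b\cdot(p+Dh)+g(x,y+h,(p+Dh)\sigma,v).$$
We shall use only the following properties of $a$ and $f$.

**(A)** The matrix $a$ is positive definite, and $F(x,0,0,0)<0$. The functions $a,f$ and their derivatives up to order two in $(x,y,p)$ are jointly continuous. Locally uniformly in $x\in\mathcal O$, the derivatives $f_y,f_p$ are bounded, and $a$ and $f/(1+|p|)$ are Lipschitz in $(x,v)$, uniformly in $(y,p)$.

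By Proposition 2.3, a solution of (3.3) is $C^{1,2}$ on $\{w>0\}$.

**Definition 3.1** *Assume (A), and let $I$ be an open interval. An increasing solution is a continuous viscosity solution $w$ of (3.3) on $I\times\mathcal O$ which is nondecreasing in $t$ and has $w_t>0$ on $\{w>0\}$. Its free boundary is $\Gamma=\partial\{w>0\}\cap(I\times\mathcal O)$. We put*
$$\tau(x)=\sup\{t\in I:w(t,x)=0\},$$
*with $\tau(x)=\inf I$ if the set is empty.*

**Proposition 3.2** *Under (H3.1)–(H3.3), $w=u(T-\cdot,\cdot)-h$ is an increasing solution on $(0,T)\times\mathcal O$.*

**Proof:** Apply the dynamic programming principle on $[t-\delta,T-\delta]$. We have $u(T-\delta,\cdot)\ge h$. By comparison for reflected BSDEs, $u(t-\delta,x)$ is therefore at least the value of the problem on that interval with terminal reward $h$. As the data are autonomous, this value is $u(t,x)$. So $w$ is nondecreasing in $t$.

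Taking difference quotients in $t$ shows that, locally in $\{w>0\}$, $e^{Ct}w_t$ is a nonnegative $0$-supersolution. Suppose that $w(t_1,x)>0$ and $w_t(t_1,x)=0$. Proposition 2.1(ii) propagates this zero backward, so $w_t(t,x)=0$ for $\tau(x)<t\le t_1$. But $w(\tau(x),x)=0$, because $w$ is continuous and $w(0,\cdot)=0$. This contradicts $w(t_1,x)>0$. $\square$

From now on $w$ is any increasing solution. Fix a point of $\Gamma$, translate it to $(0,0)$, and fix a cylinder $Q=Q_{r_0}\Subset I\times\mathcal O$. We need smooth approximations that keep the monotonicity in time. They are constructed in the Appendix.

**Lemma 3.3** *For every large integer $k$ there are finitely many smooth pairs $(a^j(x),f^j(x,y,p))$, $j\in J$, a number $\theta\in(0,1]$, and a function $V=V^k\in C^\infty(Q)\cap C(\overline Q)$ with the following properties.*

*(i) The $a^j$ are uniformly elliptic and bounded in $C^2$, and the $f^j$ are bounded in $C^2$ on bounded sets, uniformly in $j,k$. Moreover,*
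$$f^j(x,0,0)\le F(x,0,0,0)+C/k,\qquad\theta\log(2|J|)\le1/k.$$

*(ii) With $E^{j,\ell}=a^j:D^2V+f^j(x,V,DV)-\ell V$,*
$$V_t=\theta\log\sum_{j\in J,\ \ell\in\{0,k\}}\exp(E^{j,\ell}/\theta).\tag{3.4}$$

*(iii) $V_t\ge0$ and $V\ge-C/k$. As $k\to\infty$, $V\to w$ uniformly and $DV\to Dw$ locally uniformly in $Q$.*

In the rest of this section, constants are independent of $k$ and uniform on compact subsets of $Q$. Let $\pi_{j,\ell}(t,x)$ be the probability weights proportional to $\exp(E^{j,\ell}/\theta)$, and let a bar denote the average with these weights. The linearization of (3.4) is
$$\mathcal A\phi=\phi_t-\bar a:D^2\phi-\overline{f_p}\cdot D\phi+(\bar\ell-\overline{f_y})\phi .$$
Its coefficients are bounded uniformly in $k$, except for $\bar\ell$, which is nonnegative. Differentiating (3.4) once gives
$$\mathcal AV_t=0,\qquad|\mathcal AV_{x_i}|\le C(1+|D^2V|).\tag{3.5}$$

The right side of (3.4) is convex in the $E^{j,\ell}$, so $V_{t\zeta\zeta}\ge\overline{E_{\zeta\zeta}}$. Put $H^2=|DV_t|^2+|D^2V|^2$. Expanding $E^{j,\ell}_{\zeta\zeta}$ for a unit vector $\zeta=(\zeta_0,\xi)$, we get
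$$\mathcal AV_{\zeta\zeta}\ge2B:D^2V_\zeta-C(1+V_t^2+H^2),\qquad B=\overline{a_\xi},\quad|B|\le C.\tag{3.6}$$

Finally, the right side of (3.4) equals $\bar E-\theta\sum\pi_{j,\ell}\log\pi_{j,\ell}$, which is at most $\bar E+1/k$. Hence
$$\mathcal AV\le\overline{f-f_p\cdot DV-f_yV}+1/k\le F(x,0,0,0)+C(|V|+|DV|+1/k).\tag{3.7}$$

**Lemma 3.4** *On every $Q'\Subset Q$ we have $|\nabla V|+|D^2V|\le C$. There is also a continuous function $\Psi=\Psi^k$ such that, on $Q'$,*
$$0\le\Psi\le C,\qquad\mathcal A\Psi\le C\ \text{ in the viscosity sense},\qquad V_{\zeta\zeta}\ge-\Psi\ \text{ for all }|\zeta|=1.$$

**Proof:** *Step 1: first derivatives.* The function $V_t$ is nonnegative and has bounded integral over $Q$. By (3.5), $e^{-Ct}V_t$ is a $0$-subsolution. So Proposition 2.1(i) bounds $V_t$ locally, and $P=|\nabla V|^2$ is locally bounded. We have
$$\mathcal A(\phi^2)=2\phi\,\mathcal A\phi-2\bar aD\phi\cdot D\phi-(\bar\ell-\overline{f_y})\phi^2 .$$
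Apply this to each component of $\nabla V$ and use (3.5). With $\bar a\ge\lambda I$, we obtain
$$\mathcal AP\le C-\lambda H^2,\qquad|DP|\le CH.\tag{3.8}$$

*Step 2: removing the third derivatives.* For a constant $\mu>0$ to be chosen, put
$$\Xi=\Big(\max_{|\zeta|=1}(-V_{\zeta\zeta})+\mu P\Big)^+ .$$
We claim that, in the viscosity sense,
$$\mathcal A\Xi\le C(1+\Xi+|D\Xi|).\tag{3.9}$$
Let a smooth $\phi$ touch $\Xi$ from above at a point. If $\Xi=0$ there, then $\phi$ has a local minimum equal to zero, and $\mathcal A\phi\le0$.

Otherwise put $\psi=\phi-\mu P$ and
$$\mathcal J(t,x,\zeta)=V_{\zeta\zeta}(t,x)+\psi(t,x)|\zeta|^2 .$$
This function is nonnegative for all $\zeta$ and all nearby $(t,x)$. It vanishes at the touching point for some unit vector $\zeta=(\zeta_0,\xi)$. There its first derivatives vanish and its Hessian in $(x,\xi)$ is nonnegative. The matrix
$$\begin{pmatrix}\bar a&B/2\\B/2&C_1I\end{pmatrix}$$
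is nonnegative when $C_1\ge|B|^2/(4\lambda)$. Taking the trace of its product with that Hessian, we find
$$\mathcal A\mathcal J=-\bar a:D_x^2\mathcal J\le B:D_xD_\xi\mathcal J+C_1\Delta_\xi\mathcal J .$$
Now
$$D_xD_\xi\mathcal J=2D^2V_\zeta+2D\psi\otimes\xi,\qquad\Delta_\xi\mathcal J=2\Delta V+2n\psi,$$
and $\mathcal A\mathcal J=\mathcal AV_{\zeta\zeta}+\mathcal A\psi$. When we insert (3.6), the terms $2B:D^2V_\zeta$ cancel. What remains is
$$\mathcal A\psi\le C_2(1+H^2+|\psi|+|D\psi|),$$
with $C_2$ independent of $\mu$. By (3.8),
$$\mathcal A\phi\le C_2(1+\phi+|D\phi|)+C\mu(1+H)+(C_2-\mu\lambda)H^2 .$$
The choice $\mu=(C_2+1)/\lambda$ gives (3.9).

*Step 3: $\Xi$ is bounded.* For any $j$, (3.4) gives $V_t\ge E^{j,0}$. Therefore
$$V_t-a^j:D^2V\ge-C.\tag{3.10}$$
By (3.5) and $V_t\ge0$,
$$(\partial_t-\bar a:D^2)e^{V_t}\le e^{V_t}\big(C+C|DV_t|-\lambda|DV_t|^2\big)\le C .$$
So Proposition 2.2 applies to $V$ and to $-e^{V_t}$. It bounds $|(D^2V)^-|$, $|DV_t|$ and $(V_{tt})^-$ locally in $L^\varepsilon$. Hence $\Xi$ is locally bounded in $L^\varepsilon$.

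We may drop the nonnegative term $\bar\ell\,\Xi$ from (3.9). Proposition 2.1(i) then gives $\Xi\le C$ locally. In particular $D^2V\ge-CI$, and (3.10) yields $|D^2V|\le C$.

*Step 4: the function $\Psi$.* Put $\Psi=e^\Xi-1$. Then $\Psi\ge\Xi\ge-V_{\zeta\zeta}$. If $e^\phi-1$ touches $\Psi$ from above, then $\phi$ touches $\Xi$ from above, and at that point
$$\mathcal A(e^\phi-1)=e^\phi(\mathcal A\phi-\bar aD\phi\cdot D\phi)+(\bar\ell-\overline{f_y})(e^\phi-1-\phi e^\phi).$$
Here $0\le\phi\le C$ and $e^\phi-1-\phi e^\phi\le0$. The negative quadratic term absorbs the term $C|D\phi|$ from (3.9). Thus the right side is at most $C$. $\square$

The next lemma shows that any such function is dominated by the time derivative.

**Lemma 3.5** *There is $\rho\in(0,1)$, with $Q_{2\rho}\Subset Q$, such that the following holds. For every $C_3$ there is $N$ such that, for all large $k$, any continuous $\phi$ on $\overline Q_{2\rho}$ with $\phi\le C_3$ and $\mathcal A\phi\le C_3$ in the viscosity sense satisfies*
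$$\phi\le N(V_t+1/k)\quad\text{in }Q_\rho .$$

**Proof:** At the origin $w=0$, and $Dw=0$ because $w\ge0$. By (3.7) and Lemma 3.3(iii), there are $\rho,\kappa>0$ such that $\mathcal AV\le-\kappa$ in $Q_{2\rho}$ for large $k$.

Fix $(t_1,x_1)\in Q_\rho$. On $R=(t_1-\rho^2,t_1]\times B_\rho(x_1)$ put $q=|x-x_1|^2+t_1-t$. Since $q\ge0$, we have $\mathcal Aq\ge-C$. Choose $c>0$, independent of $k$ and $(t_1,x_1)$, with $c\,\mathcal Aq\ge-\kappa/2$. For any $N_1>0$, the function
$$\chi=N_1V_t-V+cq$$
satisfies $\mathcal A\chi\ge\kappa/2$ in $R$.

On the parabolic boundary of $R$ we have $q\ge\rho^2$. At boundary points where $w\le c\rho^2/2$, it follows that $\chi\ge c\rho^2/4$ for large $k$.

The other boundary points lie in the compact set $\{w\ge c\rho^2/2\}\cap\overline Q_{2\rho}$. Near this set, $\bar\ell\le ke^{-kV/\theta}\le1$ for large $k$. By (3.5) and Proposition 2.1(iii), the functions $V_t$ are equicontinuous there, so they converge uniformly to $w_t$. Since $w_t$ has a positive minimum on this set, we can fix $N_1$ so that $\chi\ge c\rho^2/4$ at these points too.

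The maximum principle gives $\phi\le N_2\chi$ in $R$, where $N_2$ depends only on $C_3,c,\rho,\kappa$. Evaluate this at $(t_1,x_1)$ and use $-V\le C/k$. $\square$

We can now prove the first main result.

**Theorem 3.6** *Let $w$ be an increasing solution of (3.3). Near each point of $\Gamma$, the derivatives $w_t$ and $D^2w$ are bounded, and for some $N$,*
$$|Dw|\le Nw_t,\qquad w_{\zeta\zeta}+N|\zeta|^2w_t\ge0\quad\text{for all }\zeta\in\mathbb R^{1+n}.\tag{3.11}$$
*The first inequality holds almost everywhere and the second in distributions. The set $\mathcal O'=\{x\in\mathcal O:\tau(x)\in I\}$ is open, and $\Gamma$ is the graph of $\tau$ over $\mathcal O'$. Near each point of $\mathcal O'$, the function $\tau(x)-C|x|^2$ is concave for some $C$.*

*In particular, under (H3.1)–(H3.3) the stopping region over $\mathcal O$ is $\{u=h\}=\{t\ge\beta(x)\}$, and $\beta=T-\tau$ is locally semiconvex on $\{x\in\mathcal O:0<\beta(x)<T\}$.*

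**Proof:** The bounds follow from Lemma 3.4. By that lemma and (3.5), Lemma 3.5 applies to $\pm V_{x_i}$ and to $\Psi$. Letting $k\to\infty$ gives (3.11) in $Q_\rho$. We take $N\ge1$.

By the first inequality, $w$ is nondecreasing in every direction $(\zeta_0,\xi)$ with $\zeta_0\ge N|\xi|$. The origin is a zero of $w$ and a limit of points where $w>0$. So, in $Q_\rho$, $w=0$ for $t\le-N|x|$ and $w>0$ for $t>N|x|$. Let $B$ be the ball of radius $\rho^2/(4N)$ about $0$. On $\overline B$ we have
$$|\tau(x)|\le N|x|,\qquad w(-\rho^2/2,x)=0,\qquad w(\rho^2/2,x)\ge\eta_0>0 .$$

Let $w^\varepsilon$ be a space-time mollification of $w$, plus $\varepsilon t$. It satisfies (3.11) pointwise, and $w^\varepsilon_t>0$. For $0<\eta<\eta_0$ and small $\varepsilon$, the equation $w^\varepsilon=\eta$ defines a smooth graph $t=\tau^{\varepsilon,\eta}(x)$ over $B$, with $|D\tau^{\varepsilon,\eta}|\le N$. Differentiate this equation twice in a unit direction $\xi$. With $\zeta=(\tau^{\varepsilon,\eta}_\xi,\xi)$, we get
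$$\tau^{\varepsilon,\eta}_{\xi\xi}=-\frac{w^\varepsilon_{\zeta\zeta}}{w^\varepsilon_t}\le N(1+N^2).$$

Since $w$ is strictly increasing in $t$ where it is positive, $\tau^{\varepsilon,\eta}\to\tau$ pointwise as $\varepsilon\to0$ and then $\eta\to0$. Hence $\tau-\frac12N(1+N^2)|x|^2$ is concave on $B$. In particular $\tau$ is continuous there, and $\Gamma$ is its graph.

Conversely, $(\tau(x),x)\in\Gamma$ whenever $\tau(x)\in I$. So the argument applies at every point of $\mathcal O'$. $\square$

## 4. Singular points of the obstacle problem for HJB equations

Throughout this section $w$ is an increasing solution. A point $(t_0,x_0)\in\Gamma$ is *singular* if the set $\{x:w(t_0,x)=0\}$ has Lebesgue density zero at $x_0$. We denote the set of singular points by $\Sigma$, and put $\Sigma_t=\{x:(t,x)\in\Sigma\}$.

We work near a fixed point of $\Gamma$, and enlarge $N$ so that $\tau-N|x|^2$ is concave. The superdifferential $\partial\tau(x_0)$ consists of the vectors $p$ such that, for nearby $x$,
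$$\tau(x)\le\tau(x_0)+p\cdot(x-x_0)+N|x-x_0|^2 .\tag{4.1}$$
It is nonempty, compact and convex, and it has closed graph. Also
$$\tau(x_0+y)=\tau(x_0)+\min_{p\in\partial\tau(x_0)}p\cdot y+o(|y|).\tag{4.2}$$
We call $x_0$ *critical* if $0\in\partial\tau(x_0)$.

The next two statements adapt arguments of Caffarelli [5], [7]; compare [18] and [1]. The first is proved in the Appendix.

**Lemma 4.1** *The derivative $w_t$ is continuous and vanishes on $\{w=0\}$.*

**Proposition 4.2** *Let $(t_0,x_0)\in\Gamma$ with $x_0$ not critical. Near $x_0$, the set $\{w(t_0,\cdot)=0\}$ is the epigraph of a $C^1$ function in suitable coordinates. In particular it has density $1/2$ at $x_0$.*

**Proof:** There are a unit vector $e$ and $c>0$ such that $p\cdot e\ge c$ for all $p\in\partial\tau(x)$ and all $x$ near $x_0$. So $\{\tau\ge t_0\}$ is locally a Lipschitz epigraph in the direction $e$.

We claim that $\partial\tau(x_0)$ lies on one ray from the origin. The same then holds at all nearby points. The direction of the ray is continuous because $\partial\tau$ has closed graph, and by (4.2) it is normal to the level set. So the claim proves the proposition.

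Put $G(M)=F(x_0,0,0,M)$ and $\tau'(y)=\min_{p\in\partial\tau(x_0)}p\cdot y$. Along a sequence $r\to0$, the functions $r^{-2}w(t_0+r^2t,x_0+ry)$ converge locally uniformly to a limit $w_0$. By Lemma 4.1 and (3.11), $w_0$ is independent of $t$ and convex. It has bounded Hessian. By (4.2), it vanishes on $\{\tau'>0\}$, and hence on the closure $\{\tau'\ge0\}$. It solves $G(D^2w_0)=0$ on $\{\tau'<0\}$.

Every line $y+se$ enters $\{\tau'>0\}$ for large $s$. By convexity, $\phi=-\partial_ew_0\ge0$. The function $\phi$ is Lipschitz, vanishes at $0$, and is a stationary $0$-solution with $\Lambda=0$ on $\{\tau'<0\}$. This open set is connected, being a union of half-spaces that contain $-e$. If $\phi$ vanished at one of its points, it would vanish identically. Then $w_0\equiv0$, contrary to $G(0)<0$. So $\phi>0$ there.

Suppose that $p_1,p_2\in\partial\tau(x_0)$ are not on one ray. Put $\nu_i=-p_i/|p_i|$. Then $\nu_1\ne\pm\nu_2$, and both half-spaces $\{y\cdot\nu_i>0\}$ lie in $\{\tau'<0\}$. Let
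$$B_r^+=B_r\cap\{y\cdot\nu_1>0\},\qquad\vartheta(r)=\inf_{B_r^+}\frac{\phi(y)}{y\cdot\nu_1}.$$
Hopf's lemma and the Lipschitz bound give $0<\vartheta(r)\le C$.

Choose $y_*$ with $|y_*|=1/2$, $y_*\cdot\nu_1=0$ and $y_*\cdot\nu_2>0$. Apply Harnack's inequality along the arc from $r\nu_1/2$ to $ry_*$. It gives $\phi\ge c\,\vartheta(r)r$ on a ball of radius comparable to $r$ about $ry_*$. Hence, for a small fixed $\varepsilon$, the function $\phi-\vartheta(r)\,y\cdot\nu_1$ is at least $c\,\vartheta(r)r/2$ at $r(y_*+\varepsilon\nu_1)$.

This function is a nonnegative $0$-solution in $B_r^+$. By Harnack's inequality and Hopf's barrier, it is at least $c'\vartheta(r)\,y\cdot\nu_1$ in $B_{r/4}^+$, with $c'>0$ independent of $r$. Thus $\vartheta(r/4)\ge(1+c')\vartheta(r)$ for all $r$, which contradicts the bound on $\vartheta$. $\square$

At a critical point, (4.1) says that a whole paraboloid above the point lies in $\{w>0\}$. Interior estimates inside this paraboloid identify the blow-up.

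**Proposition 4.3** *For each critical $x_0$ there is a symmetric matrix $A(x_0)\ge0$ with $F(x_0,0,0,A(x_0))=0$ such that, for small $r$,*
$$\Big|w(t,x)-\tfrac12A(x_0)(x-x_0)\cdot(x-x_0)\Big|\le\omega(r)r^2\quad\text{on }Q_r(\tau(x_0),x_0).\tag{4.3}$$
*Here $\omega(r)\to0$ as $r\to0$, locally uniformly in $x_0$. Moreover, $A(x_0)\neq0$ and $(\tau(x_0),x_0)$ is singular.*

**Proof:** Translate $(\tau(x_0),x_0)$ to the origin, and let $G(M)=F(0,0,0,M)$ in the new coordinates. All bounds and limits below are locally uniform in $x_0$. By (4.1), $w>0$ on $\{t>N|x|^2\}$ near the origin. For a small fixed $r_0$, and $\gamma\in(0,1/4)$ to be chosen, put
$$r_j=\gamma^jr_0,\qquad t_j=4Nr_j^2,\qquad\mathcal Z_j=[t_{j+1}-r_{j+1}^2,\,t_j]\times\overline B_{r_{j+1}} .$$

*Step 1: the oscillations of $w_t$ are summable.* By (3.11), $\phi=e^{Nt}w_t$ is nondecreasing in $t$. So the numbers
$$s_j=\max_{\overline B_{r_j}}\phi(t_j,\cdot)$$
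are nonincreasing. They tend to zero by Lemma 4.1.

The function $s_j-\phi$ is a nonnegative $C$-solution in the convex set $\{N|x|^2<t<t_j,\ |x|<r_j\}$. It takes the value $s_j-s_{j+1}$ at a point of $\{t_{j+1}\}\times\overline B_{r_{j+1}}$. The set $\mathcal Z_{j+2}$ is compactly contained in the same convex set and lies strictly before time $t_{j+1}$. After parabolic scaling, this configuration does not depend on $j$. A chain of Harnack inequalities therefore gives
$$0\le s_j-\phi\le C_\gamma(s_j-s_{j+1}+r_j^2)\quad\text{on }\mathcal Z_{j+2}.$$
Consequently, for $j\ge2$,
$$o_j:=\operatorname*{osc}_{\mathcal Z_j}w_t\le C_\gamma(s_{j-2}-s_{j-1}+r_j^2).\tag{4.4}$$

*Step 2: comparison of consecutive scales.* On $R=(-1,0]\times B_1$ put
$$w^j(t,x)=r_j^{-2}w(t_j+r_j^2t,\,r_jx).$$
On the corresponding cylinder we have $0<w\le Cr_j^2$. The Hessian bound then gives $|Dw|\le Cr_j$ there. Hence $|w^j_t-G(D^2w^j)|\le Cr_j$ in $R$.

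Let $\mathcal P$ be the set of polynomials $c+p\cdot x+\frac12Ax\cdot x+G(A)t$. Choose $P_j\in\mathcal P$ minimizing $\sup_R|w^j-P_j|$. Denote the minimum by $e_j$ and the Hessian of $P_j$ by $A_j$. Note that $e_j\le C$.

Let $\psi$ solve $\psi_t=G(D^2\psi)$ in $R$ with boundary values $w^j$. Then $|\psi-w^j|\le Cr_j$. Apply Proposition 2.3(iii) to $\psi-P_j$, with the operator $G(A_j+\cdot)-G(A_j)$. The parabolic Taylor polynomial $\widetilde P\in\mathcal P$ of $\psi$ at the origin satisfies
$$|D^2\widetilde P-A_j|\le C(e_j+r_j),$$
$$|\psi-\widetilde P|\le C\gamma^{2+\alpha}(e_j+r_j)\quad\text{on }(-\gamma^2,0]\times B_\gamma,$$
with $C$ independent of $\gamma$. On the other hand, for $(t,x)\in R$,
$$\gamma^{-2}w^j(\gamma^2t,\gamma x)-w^{j+1}(t,x)=r_{j+1}^{-2}\int_{t_{j+1}}^{t_j}w_t(s+r_{j+1}^2t,\,r_{j+1}x)\,ds .$$
The right side differs from a constant by at most $4N\gamma^{-2}o_j$. So some polynomial in $\mathcal P$ with Hessian $D^2\widetilde P$ approximates $w^{j+1}$ within $C\gamma^\alpha e_j+C_\gamma(r_j+o_j)$. Fix $\gamma$ with $C\gamma^\alpha\le1/2$. Then
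$$e_{j+1}\le\tfrac12e_j+C(r_j+o_j),\qquad|A_{j+1}-A_j|\le C(e_j+r_j+o_j).$$
By (4.4), $e_j\to0$ and
$$\sum_{i\ge j}|A_{i+1}-A_i|\le C(e_j+r_j+s_{j-2})\to0 .$$
Thus $A_j$ converges to a matrix $A$.

*Step 3: conclusion.* By Lemma 4.1, $w^j(t,x)-r_j^{-2}w(0,r_jx)\to0$ uniformly on $R$. Hence $G(A)=0$, and so $A\ne0$. Since $0\le w(0,x)\le C|x|^2$, the constant and linear terms of $P_j$ tend to zero, and $A\ge0$.

Using Lemma 4.1 once more gives (4.3) for $r=r_j$. It then holds for all small $r$, because $r_{j+1}/r_j$ is fixed. By (4.3), the zeros of $w(0,\cdot)$ in $B_r$ lie within $o(r)$ of $\ker A$. So they have density zero. $\square$

We come to the second main result.

**Theorem 4.4** *Let $w$ be an increasing solution of (3.3), for example $w=u(T-\cdot,\cdot)-h$ under (H3.1)–(H3.3). A point $(\tau(x),x)\in\Gamma$ is singular if and only if $x$ is critical.*

*Let $(t_0,x_0)\in\Sigma$ and $m=\dim\ker A(x_0)\le n-1$. In a neighbourhood of this point:*

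*(i) any two singular points satisfy $|t-t'|\le N|x-x'|^2$;*

*(ii) the spatial projection of $\Sigma$ is contained in a $C^1$ manifold of dimension $m$;*

*(iii) for each $r\in(0,1)$, $\Sigma$ can be covered by $Cr^{-m}$ cylinders of the form $Q_r(t,x)$.*

*In particular, $\Sigma$ has locally finite $(n-1)$-dimensional parabolic Hausdorff measure in $I\times\mathcal O$.*

**Proof:** The equivalence follows from Propositions 4.2 and 4.3. It shows that $\Sigma$ is relatively closed. For (i), use (4.1) with $p=0$ at both points.

Let $S$ be the compact set of critical points in a small closed ball about $x_0$. For $x\in S$ put $q_x(y)=\frac12A(x)(y-x)\cdot(y-x)$. Let $x,x'\in S$ be at distance $d$. By (i), the expansions (4.3) at $x$ and at $x'$ both apply on $\{\tau(x)\}\times B_d(x)$, with $r=2Nd$. Hence $|q_x-q_{x'}|=o(d^2)$ on $B_d(x)$, uniformly on $S$. As these are quadratic polynomials,
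$$|D^i(q_x-q_{x'})(x)|=o(d^{2-i}),\qquad i=0,1,2.$$

These are the hypotheses of Whitney's extension theorem [24], which we use as in [7]. It gives $\varphi\in C^2(\mathbb R^n)$ with $D\varphi=0$ and $D^2\varphi=A$ on $S$. Since $A(x_0)$ has rank $n-m$, there are $n-m$ components of $D\varphi$ with independent differentials at $x_0$. Their common zero set is the manifold in (ii).

Near $x_0$, $S$ is therefore covered by $Cr^{-m}$ balls of radius $r/\sqrt N$ centred in $S$. By (i), the singular points over each ball lie in one cylinder of radius $r$. This proves (iii). $\square$

The estimate in (i) also leads to a theorem of Sard type. The argument is of the kind used at critical smoothness by Bates [2].

**Theorem 4.5** *Under the assumptions of Theorem 4.4:*

*(i) If $n=1$, then $\Sigma$ is discrete. If $n\ge2$, the set $\{t:\Sigma_t\ne\emptyset\}$ has zero $\mathcal H^{(n-1)/2}$ measure.*

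*(ii) If $n\ge3$, then $\mathcal H^{n-3}(\Sigma_t)=0$ for almost every $t$.*

*In particular, assume (H3.1)–(H3.3) and $n\le3$. For almost every $t\in(0,T)$, the boundary in $\mathcal O$ of $\{x:u(t,x)=h(x)\}$ is a $C^1$ hypersurface, possibly empty.*

**Proof:** The case $n=1$ follows from Theorem 4.4(ii). Let $n\ge2$. It suffices to argue locally. The critical points lie on a $C^1$ graph over $\mathbb R^{n-1}$. We identify a compact piece of them with a compact set $S\subset\mathbb R^{n-1}$, on which
$$|\tau(y)-\tau(y')|\le C|y-y'|^2 .$$

Consider the $O(r^{1-n})$ cubes $\Delta$ of a grid of side $r$ that meet $S$. Let $\omega_\Delta\le Cr^2$ be the oscillation of $\tau$ on $S\cap\Delta$. Fix an integer $l$, and divide each cube into subcubes of side $r/l$. Call $\Delta$ *full* if all its subcubes meet $S$.

In a full cube, any two points of $S$ are joined by a chain of at most $Cl$ points of $S$, with steps at most $Cr/l$. So $\omega_\Delta\le Cr^2/l$.

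Each of the other cubes contains a subcube which misses $S$ and lies within distance $\sqrt n\,r$ of it. Since $S$ is compact, the measure of $\{0<\operatorname{dist}(\cdot,S)\le\sqrt n\,r\}$ tends to zero. So there are only $o(r^{1-n})$ such cubes. Letting $r\to0$ and then $l\to\infty$, we get, for every $s>0$,
$$\lim_{r\to0}\ r^{n-1}\sum_\Delta(\omega_\Delta/r^2)^s=0.\tag{4.5}$$

For $s=(n-1)/2$ this reads $\sum_\Delta\omega_\Delta^{(n-1)/2}\to0$, which proves (i).

Let $\mathcal N_r(t)$ be the number of cubes that meet $S\cap\{\tau=t\}$. Then $\int\mathcal N_r(t)dt\le\sum_\Delta\omega_\Delta$. By (4.5) with $s=1$ and Fatou's lemma, $\liminf_{r\to0}r^{n-3}\mathcal N_r(t)=0$ for almost every $t$. This proves (ii).

The last assertion follows from (i) and Proposition 4.2. $\square$

**Example 4.6** The dimension $n-1$ in Theorem 4.4 is attained. Take
$$\sigma=\sqrt2\,I,\qquad b=0,\qquad h=0,\qquad g(x)=\frac{x_1^2-1}{x_1^2+1},\qquad\mathcal O=\{|x_1|<1\}.$$
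Then $w$ depends only on $(t,x_1)$, is even in $x_1$, and satisfies $w\le t$. On $\{|x_1|\le1/2\}$ we have $g\le-3/5$, so $x_1^2/4$ is a supersolution there. By comparison, $w(t,0)=0$ for $t\le1/16$.

On the other hand, $w(t,0)\ge\int_0^t\mathbb E\,g(\sqrt2W_s)\,ds$, which is positive for large $t$. So $0<\tau(0)<T$ when $T$ is large. Since $\tau$ is even in $x_1$ and independent of the other variables, every point of $\{x_1=0\}$ is critical. Hence $\Sigma$ contains $\{\tau(0)\}\times\{x_1=0\}$.

**Remark 4.7** A smooth convex uniformly elliptic operator $F(M)$ agrees on bounded sets with the maximum of a compact family of its tangent planes. The solutions in [1, Theorem 1.2] have locally bounded Hessians by [1, Theorem 5.1]. They are therefore locally increasing solutions in our sense, and Theorems 3.6, 4.4 and 4.5 apply to them. We do not know whether the exponents in Theorem 4.5 are optimal for general HJB equations.

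## Appendix

**Proof of Lemma 3.3**

Let $C_0=\max_{\overline Q}|F(x,0,0,0)|$, and let $L$ bound $|f_y|$. Replace $U$ by a fine finite net, and mollify $a$ and $f$ in $(x,y,p)$. By (A), we can arrange that this changes $F$ by at most
$$k^{-1}\Big(1+\sum_i|p_i|+\sum_{i\le l}|M_{il}|\Big).$$
To each of the resulting operators add each of the expressions
$$k^{-1}\Big(1+LC_0+\sum_i\pm p_i+\sum_{i\le l}\pm M_{il}\Big),$$
with all choices of signs. This gives a finite smooth family $a^j:M+f^j$, whose maximum $F_k$ satisfies
$$F+LC_0/k\le F_k\le F+Ck^{-1}(1+|p|+|M|).\tag{A.1}$$
For large $k$ and small $\theta$, property (i) holds. The operator $G_k(x,y,p,M)$ on the right of (3.4) is smooth, uniformly elliptic and convex in $M$, and
$$F_k+ky^-\le G_k\le F_k+ky^-+1/k.\tag{A.2}$$
By Proposition 2.3(i), (3.4) has a solution $V$ equal to $w-C_0/k$ on the parabolic boundary of $Q$. It is smooth in $Q$.

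We check that $w-C_0/k$ is a viscosity subsolution of (3.4). Where $w>0$, this follows from (3.3), (A.1) and (A.2). Suppose that $\phi$ touches $w$ from above at a zero of $w$. Then $\phi_t=0$, $D\phi=0$ and $D^2\phi\ge0$ there. So
$$G_k(x,-C_0/k,0,D^2\phi)\ge F(x,0,0,0)+C_0\ge0=\phi_t .$$
Comparison with the classical solution $V$ gives $V\ge w-C_0/k\ge-C_0/k$.

Since $w$ is nondecreasing in $t$, this lower bound shows that $V(t+s,x)\ge V(t,x)$ on the parabolic boundary of their common domain, for each $s>0$. Equation (3.4) is autonomous, so the inequality extends to the interior. Thus $V_t\ge0$.

As $kV^-\le C_0$, (A.2) gives $|V_t-F_k(x,V,DV,D^2V)|\le C_0+1$. By the maximum principle, Proposition 2.1(iii) and the usual boundary barriers, the functions $V^k$ are bounded and equicontinuous on $\overline Q$.

Let $V^\infty$ be a uniform limit of a subsequence. Then $V^\infty\ge w$, with equality on the parabolic boundary. By (A.1) and (A.2), $V^\infty$ solves $\phi_t=F(x,\phi,D\phi,D^2\phi)$ in the viscosity sense where it is positive, and in particular on $\{V^\infty>w\}$. The function $w$ is a supersolution of this equation. Since $a^{1/2}$ is Lipschitz in $x$, the comparison principle [8, Section 8] gives $V^\infty\le w$.

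Hence $V^k\to w$ uniformly. Proposition 2.3(ii), applied with $F_k$, gives the convergence of the gradients. $\square$

**Proof of Lemma 4.1**

Only points $(t_0,x_0)\in\Gamma$ need attention. Let $m(r)$ be the essential supremum of $w_t$ on $Q_r(t_0,x_0)$. We must show that $m_0=\lim_{r\to0}m(r)$ is zero. Suppose that $m_0>0$.

For $0<s<r^2/4$ put $\phi^s=(w(t+s,x)-w(t,x))/s$. This function is nonnegative and uniformly bounded. Where it is positive, $w(t+s,x)$ solves the equation $w_t=F$, while $w_t\ge F$ holds almost everywhere. Subtracting shows that $\phi^s$ is a $C$-subsolution on $\{\phi^s>0\}$. Being nonnegative, it is one everywhere. So $m(2r)-\phi^s$ is a nonnegative $C$-supersolution in $Q_r(t_0,x_0)$.

For $t\le t_0$ we have $w(t,x)\le w(t_0,x)\le C|x-x_0|^2$. Hence the average of $\phi^s$ over
$$(t_0-r^2/2,\ t_0-r^2/4)\times B_{\eta r}(x_0)$$
is at most $C\eta^2$. Fix $\eta<1/2$ with $C\eta^2\le m_0/4$. Then $m(2r)-\phi^s\ge m_0/2$ on at least half of this set.

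By Proposition 2.1(ii), $\phi^s\le m(2r)-c+Cr^2$ on $Q_{r/4}(t_0,x_0)$, with $c>0$ independent of $r$ and $s$. Letting $s\to0$ and then $r\to0$ gives $m_0\le m_0-c$, a contradiction. $\square$

## Reference

[1] A. Audrito & T. Kukuljan, Regularity theory for fully nonlinear parabolic obstacle problems, J. Funct. Anal., 285 (2023); arXiv:2208.14791.

[2] S. M. Bates, Toward a precise smoothness hypothesis in Sard's theorem, Proc. Amer. Math. Soc., 117 (1993), pp. 279–283.

[3] A. Blanchet, On the singular set of the parabolic obstacle problem, J. Differential Equations, 231 (2006), pp. 656–672.

[4] R. Buckdahn, J. Huang & J. Li, Regularity properties for general HJB equations: a backward stochastic differential equation method, SIAM J. Control Optim., 50 (2012), pp. 1466–1501.

[5] L. A. Caffarelli, The regularity of free boundaries in higher dimensions, Acta Math., 139 (1977), pp. 155–184.

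[6] L. A. Caffarelli, Some aspects of the one-phase Stefan problem, Indiana Univ. Math. J., 27 (1978), pp. 73–77.

[7] L. A. Caffarelli, The obstacle problem revisited, J. Fourier Anal. Appl., 4 (1998), pp. 383–402.

[8] M. G. Crandall, H. Ishii & P.-L. Lions, User's guide to viscosity solutions of second order partial differential equations, Bull. Amer. Math. Soc., 27 (1992), pp. 1–67.

[9] M. G. Crandall, M. Kocan & A. Święch, $L^p$-theory for fully nonlinear uniformly parabolic equations, Comm. Partial Differential Equations, 25 (2000), pp. 1997–2053.

[10] J.-P. Daniel, Quadratic expansions and partial regularity for fully nonlinear uniformly parabolic equations, Calc. Var. Partial Differential Equations, 54 (2015), pp. 183–216.

[11] T. De Angelis & G. Stabile, On Lipschitz continuous optimal stopping boundaries, SIAM J. Control Optim., 57 (2019), pp. 402–436.

[12] N. El Karoui, C. Kapoudjian, E. Pardoux, S. Peng & M. C. Quenez, Reflected solutions of backward SDE's, and related obstacle problems for PDE's, Ann. Probab., 25 (1997), pp. 702–737.

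[13] A. Figalli, X. Ros-Oton & J. Serra, The singular set in the Stefan problem, J. Amer. Math. Soc., 37 (2024), pp. 305–389.

[14] A. Figalli & H. Shahgholian, A general class of free boundary problems for fully nonlinear parabolic equations, Ann. Mat. Pura Appl., 194 (2015), pp. 1123–1134.

[15] E. Indrei & A. Minne, Regularity of solutions to fully nonlinear elliptic and parabolic free boundary problems, Ann. Inst. H. Poincaré Anal. Non Linéaire, 33 (2016), pp. 1259–1277.

[16] S. Koike, A. Święch & S. Tateyama, Weak Harnack inequality for fully nonlinear uniformly parabolic equations with unbounded ingredients and applications, Nonlinear Anal., 185 (2019), pp. 264–289.

[17] N. V. Krylov, Nonlinear Elliptic and Parabolic Equations of the Second Order, Reidel, Dordrecht, 1987.

[18] K.-A. Lee, Obstacle problems for the fully nonlinear elliptic operators, Ph.D. thesis, New York University, 1998.

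[19] E. Lindgren & R. Monneau, Pointwise regularity of the free boundary for the parabolic obstacle problem, Calc. Var. Partial Differential Equations, 54 (2015), pp. 299–347.

[20] A. Martínez & X. Ros-Oton, Dimension of the singular set in the parabolic obstacle problem, arXiv:2603.06352, 2026.

[21] S. Peng, A generalized dynamic programming principle and Hamilton–Jacobi–Bellman equation, Stochastics Stochastics Rep., 38 (1992), pp. 119–134.

[22] O. Savin & H. Yu, Regularity of the singular set in the fully nonlinear obstacle problem, J. Eur. Math. Soc., 25 (2023), pp. 571–610.

[23] L. Wang, On the regularity theory of fully nonlinear parabolic equations I, II, Comm. Pure Appl. Math., 45 (1992), pp. 27–76 and 141–178.

[24] H. Whitney, Analytic extensions of differentiable functions defined in closed sets, Trans. Amer. Math. Soc., 36 (1934), pp. 63–89.

[25] Z. Wu & Z. Yu, Dynamic programming principle for one kind of stochastic recursive optimal control problem and Hamilton–Jacobi–Bellman equations, arXiv preprint, 2007 (whose numbering we follow); SIAM J. Control Optim., 47 (2008), pp. 2616–2641.

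[26] Zero-dimensional singular times for parabolic obstacle problems with time-dependent diffusion, arXiv:2612.18918, 2026.
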